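# The unicity distance of a nonlinear Gaussian encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fyodorov's encryption of a unit vector in $\mathbb R^N$ by a Gaussian random mapping into $\mathbb R^M$, followed by Gaussian noise of fixed positive variance. The covariance of the mapping is a power series starting at a degree $p\ge2$. One secret key is used for $K$ independent uniform signals, and an eavesdropper sees only the ciphertexts. For $M/N\to\mu$ and $p!K/N^p\to\kappa$ we prove an explicit formula for the information that the ciphertexts carry about the signals and the key. It yields a unicity distance $\kappa_c\in(0,\infty]$, with a discontinuous transition when $\kappa_c$ is finite. Below $\kappa_c$ no estimator is correlated with the signals, even up to a rotation and signs. Above $\kappa_c$, when the variational problem has a unique solution, we find two nontrivial optimal errors: for the degree-$p$ harmonic of the angle between two signals, from the ciphertexts alone, and for the signals themselves, given side information of vanishing rate. For purely quadratic encryption, $\kappa_c$ is finite exactly below Fyodorov's noise threshold, and it diverges as $\epsilon^{-3}\ln(1/\epsilon)$ at distance $\epsilon$ from that threshold. The results concern estimators of unlimited computational power.

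## 1 Introduction

In the model of Fyodorov [1], a signal $s\in\mathbb R^N$ of known length is encrypted by a random mapping $V=(V_1,\dots,V_M)$ and received with additive noise. We normalize $|s|=1$. The components of $V$ are independent centred Gaussian fields with
$$\mathbb E\,V_k(s)V_k(s')=\Phi(s\cdot s'),\qquad \Phi(u)=\sum_{l\ge p}c_lu^l,\quad c_l\ge0,\quad c_p>0,\quad \Phi(1)<\infty .$$
The mapping is a symmetric key. The replica calculation in [1] predicts that, for a purely quadratic key, least-squares reconstruction fails above a sharp noise threshold. The discussion of security there, and in the Bayesian replica analysis of Bereyhi et al. [2], concerns an eavesdropper who knows the key but has a noisier channel.

A symmetric key is meant to be secret, however, and a key with of order $MN^p$ coefficients is worth sharing only if it can be reused. This raises Shannon's question [3]: how many signals can be sent before the ciphertexts alone give them away? That number is called the *unicity distance*.

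Let $s_1,\dots,s_K$ be independent and uniform on the sphere, and independent of $V$. Write $S=(s_i)$. The eavesdropper knows the model, but neither $S$ nor $V$, and observes the $K\times M$ matrix
$$Z_{ik}=V_k(s_i)+\sigma b_{ik},$$
where the $b_{ik}$ are independent standard Gaussian variables. Throughout the paper $\Phi$ and $\sigma$ are fixed, and
$$p\ge2,\qquad \sigma>0,\qquad N\to\infty,\qquad \frac MN\to\mu\in(0,\infty),\qquad \frac{p!\,K}{N^p}\to\kappa\in(0,\infty).\tag{1}$$

The same problem arises in unsupervised learning. It is the Gaussian process latent variable model of Lawrence [4], with a latent dimension proportional to the observed one. Chen, Li, Li and Zhang [5] gave efficient algorithms for learning an unknown polynomial mapping from its outputs. In the quadratic case they require $N=\tilde O(\sqrt M)$. Recovery of latent inner products from random graphs is studied in [6].

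For a linear key the problem is matrix factorization with extensive rank. A replica formula with one scalar overlap for each factor was proposed for it by Kabashima et al. [7], and was later found not to be exact [8]. We prove that a formula of this type is exact as soon as the linear component is absent. We are not aware of an earlier exact solution of the nonlinear problem in the regime (1).

### 1.1 Main Results

Define the effective noise-to-signal ratio $\gamma$ and a function $\varphi$ by
$$\gamma=\frac{\sigma^2+\Phi(1)-c_p}{c_p},\qquad \varphi(q)=-\tfrac12\big[q+\ln(1-q)\big].$$
For $q,Q\in[0,1)$ put
$$\mathcal P(q,Q)=\mathcal P_0(q,Q)-\frac\mu\kappa\,\varphi(Q),\qquad \mathcal P_0(q,Q)=-\frac\mu2\ln\Big(1-\frac{q^pQ}{1+\gamma}\Big)-\varphi(q).\tag{2}$$

**Theorem 1.** *Under (1), the mutual information satisfies*
$$\lim_{N\to\infty}\frac{I(S,V;Z)}{NK}=\frac\mu2\ln\Big(1+\frac{\Phi(1)}{\sigma^2}\Big)-\max_{q,Q}\mathcal P(q,Q).$$

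The next result gives the quality of reconstruction. The ciphertexts cannot reveal a common rotation of the signals. One must therefore either allow a little side information or estimate an invariant quantity, and we do both. Let $\Theta$ be the Gegenbauer polynomial of degree $p$ in $s_1\cdot s_2$, normalized to variance one. For $p=2$ it is proportional to $N(s_1\cdot s_2)^2-1$.

**Theorem 2.** *Assume (1), and suppose that all maximizers of $\mathcal P$ have the same first coordinate $q_*$. For given $p,\gamma,\kappa$ this holds for all but countably many $\mu$.*

*(a) For any side information $W$ with $I(S;W|Z)=o(NK)$,*
$$\liminf_{N\to\infty}\frac1K\sum_{i=1}^K\mathbb E\big|s_i-\mathbb E[s_i|Z,W]\big|^2\ge1-q_* .$$
*The bound is attained by $W=(\sqrt{r_NN}\,s_i+\zeta_i)_{i\le K}$, where the $\zeta_i$ are independent standard Gaussian vectors and $r_N\to0$ slowly enough.*

*(b) Without side information,*
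$$\lim_{N\to\infty}\mathbb E\big(\Theta-\mathbb E[\Theta|Z]\big)^2=1-q_*^{2p}.$$

These theorems determine the unicity distance.

**Corollary 3.** *Assume (1), and let*
$$\kappa_c=\inf\Big\{\frac{\mu\,\varphi(Q)}{\mathcal P_0(q,Q)}:\ \mathcal P_0(q,Q)>0\Big\},\qquad \inf\emptyset=\infty .\tag{3}$$
*Then $\kappa_c\ge\gamma^2/\mu$. For $\kappa<\kappa_c$ we have $q_*=0$, and any unit vectors $\hat s_i(Z)$ satisfy*
$$\mathbb E\max_{O\in O(N)}\frac1K\sum_i|\hat s_i\cdot Os_i|\to0 .\tag{4}$$
*For $\kappa>\kappa_c$, every maximizer of $\mathcal P$ has $q^{2p-2}\ge\gamma^2/(\mu\kappa)$. The transition at a finite $\kappa_c$ is therefore discontinuous.*

The assumption $p\ge2$ cannot be dropped. For $p=1$ the inner product of two ciphertexts has a nonvanishing correlation with $\Theta$ for every $\kappa$, although (2) gives $q_*=0$ for small $\kappa$.

We make no claim about efficient attacks. We also leave open whether the side information in Theorem 2(a) can be reduced to one rotation and $K$ signs.

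#### 1.1.1 Results for homogeneous encryptions

For $\Phi(u)=c_2u^2$, the scaled noise-to-signal ratio of [1] is $\hat\gamma=\gamma/2$. The threshold predicted there for a recipient who knows the key is $\hat\gamma_c=\mu-\frac12$. The same number governs key reuse.

**Corollary 4.** *(a) For $\Phi(u)=c_2u^2$, $\kappa_c$ is finite if and only if $\hat\gamma<\mu-\frac12$. For fixed $\mu>\frac12$ and $\epsilon=\mu-\frac12-\hat\gamma\downarrow0$,*
$$\kappa_c\sim6\mu^4\,\epsilon^{-3}\ln(1/\epsilon).$$
*(b) Let $\Phi(u)=c_pu^p$, and let $\sigma\to0$ after $N\to\infty$. The maximizing values of $q$ tend to $1$ if $\kappa(\mu-1)>\mu$, and stay bounded away from $1$ if $\kappa(\mu-1)<\mu$.*

The condition in (b) reads $K(M-N)>MN^p/p!$. This is Shannon's rule that the accumulated redundancy must exceed the size of the key.

#### 1.1.2 General remarks on the method

Given $S$, the columns of $Z$ are independent Gaussian vectors with a $K\times K$ covariance depending on $S$. We reveal them one at a time. At the level of entropy, each new column is Gaussian with the *posterior mean* of that covariance. This follows from a variant of the entropy–Stein inequality of Ledoux, Nourdin and Peccati [9], proved in Appendix A.

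The main work is to find the spectrum of this posterior mean. For independent signals, Gram matrices of spherical harmonics obey the Marchenko–Pastur law [10, 11]. The estimated signals are not independent, because they share the information about the key. Adding one signal changes the other estimates by a total amount of order one, which obstructs the usual leave-one-out argument. We show that for $p\ge2$, after a slight smoothing, the resulting change of their tensor powers is small in operator norm. We also show that these tensor powers are isotropic. Here we use Talagrand's transport inequality [12], in the spirit of Marton's coupling argument [13], and a Gaussian lemma proved in Appendix B.

Two other ingredients are standard: decorrelation by revealing a few variables [14], and the identification of a free energy through a Hamilton–Jacobi equation [15].

## 2 Cavity approach to reconstruction with an unknown key

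### 2.1 General setting of the problem

We rescale so that $c_p=1$. We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, and $h$ for differential entropy. Constants $C$ do not depend on $N$. For a random matrix put
$$\|A\|_a=\big(K^{-1}\mathbb E\,\mathrm{tr}(A^TA)^{a/2}\big)^{1/a}.$$
These norms are contracted by conditional expectations and obey Hölder's inequality. In particular,
$$\|A\|_2\le\|A\|_1^{1/4}\|A\|_3^{3/4}.\tag{5}$$

Let $\Pi$ be the projection onto symmetric traceless tensors of order $p$. Their dimension is $D\sim N^p/p!$, so $K/D\to\kappa$. For a unit vector $e$ we have $|\Pi e^{\otimes p}|^2=\prod_{j=0}^{p-1}\frac{N-2+j}{N-2+2j}=1-O(1/N)$. Put
$$\psi(v)=\Pi v^{\otimes p}/|\Pi e^{\otimes p}|\in\mathbb R^D.$$
This map is $C$-Lipschitz on the unit ball, and $\Theta=\sqrt D\,\psi(s_1)\cdot\psi(s_2)$. For uniform $s$, orthogonality and hypercontractivity of spherical harmonics give
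$$\mathbb E\,\psi(s)\psi(s)^T=\mathbf 1/D,\qquad \mathbb E(\psi(s)\cdot w)^4\le C|w|^4/D^2 .\tag{6}$$
Let $X$ have rows $\psi(s_i)$, and let $\Gamma=XX^T$. By (6),
$$\|\Gamma\|_3^3=\|X\|_6^6=1+\frac{3(K-1)}D+\frac{(K-1)(K-2)}{D^2}\le C.\tag{7}$$

**Reduction to one harmonic.** Let $G$ be a standard Gaussian $D\times M$ matrix, and put
$$Y=XG+\sqrt\gamma\,b .$$
Given $S$, the columns of $Y$ and $Z$ have covariances $\Sigma_Y=\Gamma+\gamma\mathbf 1$ and $\Sigma_Z=(\Phi(s_i\cdot s_j))_{ij}+\sigma^2\mathbf 1$. These satisfy
$$\|\Sigma_Y\|_2+\|\Sigma_Z\|_2\le C,\qquad \|\Sigma_Z-\Sigma_Y\|_1\to0 .\tag{8}$$
The first bound follows from (7) and $|\Phi(u)|\le\Phi(1)|u|^p$. For the second, split $s_i^{\otimes l}$ into its traceless part and the rest. The matrix $((s_i\cdot s_j)^l)$ then differs by $o(1)$ in $\|\cdot\|_1$ from the degree-$l$ analogue $\Gamma^{(l)}$ of $\Gamma$. For $l>p$, (6) gives $\|\Gamma^{(l)}-\mathbf 1\|_2^2=O(K/N^l)\to0$. Now sum over $l$ by dominated convergence.

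By (8) and the Powers–Størmer inequality $|A^{1/2}-B^{1/2}|^2\le\mathrm{tr}\sqrt{(A-B)^2}$, the two models can be coupled, with the same $S$, so that
$$Z=Z^0+\sigma b,\qquad Y=Y^0+\sigma b,\qquad \mathbb E|Z^0-Y^0|^2=o(NK).\tag{9}$$
Here $b$ is independent of $(S,Z^0,Y^0)$.

We use two elementary bounds. Let $A_0,A_1$ be random vectors in $\mathbb R^n$, and let $b$ be a standard Gaussian vector independent of everything else. Then
$$|h(A_1+\sqrt\delta b)-h(A_0+\sqrt\delta b)|\le\Big(\frac n\delta\,\mathbb E|A_1-A_0|^2\Big)^{1/2},\tag{10}$$
$$I(S;A_1+\sqrt\delta b\,|A_0)\le\frac{\mathbb E|A_1-A_0|^2}{2\delta}.\tag{11}$$
For (10), differentiate the entropy along the segment from $A_0$ to $A_1$ and bound the Fisher information by $n/\delta$; compare [16]. It also holds conditionally. Inequality (11) is the capacity bound for a Gaussian channel.

**Hints.** Add observations $\eta_i=\sqrt{rN}s_i+\zeta_i$, which we call hints of strength $r$. With $M=\lfloor\mu N\rfloor$, put
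$$\mathcal D=(Y,\eta),\qquad m_i=\mathbb E[s_i|\mathcal D],\qquad u_i=\mathbb E[\psi(s_i)|\mathcal D],\qquad q_N(\mu,r,\gamma)=\mathbb E|m_1|^2 .$$
Let $U$ have rows $u_i$. Write $s_i=x_i/|x_i|$ with $x_i$ standard Gaussian, and $g_i=(x_i,b_i,\zeta_i)$. The system is then a function of the standard Gaussian vector $\omega=(G,g_1,\dots,g_K)$.

Along a given subsequence of $N$, call $(\mu,r,\gamma)\in(0,\infty)^3$ *regular* if there is a number $q$ such that $q_N(\mu_N,r_N,\gamma_N)\to q$ whenever $(\mu_N,r_N,\gamma_N)\to(\mu,r,\gamma)$. The function $q_N$ is monotone in each variable, and monotone functions are continuous almost everywhere. Hence every subsequence has a further subsequence along which almost every point is regular.

Let $\nu_\kappa$ be the Marchenko–Pastur law with mean $1$ and variance $\kappa$.

**Proposition 5.** *At a regular point, the empirical spectral distribution of $\mathbb E[\Gamma|\mathcal D]$ converges in probability to the law of $1+q^p(\lambda-1)$, where $\lambda\sim\nu_\kappa$.*

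We prove this in Sections 2.2–2.4, where a regular point is fixed.

### 2.2 Stability of the posterior mean

For a set $J$ of $n$ signals and any data $\mathcal A$, put $e_J(\mathcal A)=n^{-1}\sum_{i\in J}\mathbb E|s_i-\mathbb E[s_i|\mathcal A]|^2$. Let $\eta^\delta$ be fresh hints of strength $\delta$ for these signals. For any $W$,
$$e_J(\mathcal A,W)\ge e_J(\mathcal A,\eta^\delta)-\frac{2I(S_J;W|\mathcal A)}{\delta Nn}.\tag{12}$$
Indeed, $I(S_J;\eta^\delta|\mathcal A)\le I(S_J;W|\mathcal A)+I(S_J;\eta^\delta|\mathcal A,W)$. The I-MMSE formula [17] states that $\partial_\delta I(S_J;\eta^\delta|\mathcal A)=\frac12Nn\,e_J(\mathcal A,\eta^\delta)$. So the left side is at least $\frac12\delta Nn\,e_J(\mathcal A,\eta^\delta)$, and the last term is at most $\frac12\delta Nn\,e_J(\mathcal A,W)$.

**Lemma 6.** *(a) If $I(S_J;W|\mathcal D)=o(Nn)$, then*
$$\frac1n\sum_{i\in J}\mathbb E\big|\mathbb E[\psi(s_i)|\mathcal D,W]-\psi(m_i)\big|^2\to0 .$$
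*In particular, $\mathbb E|u_1-\psi(m_1)|^2\to0$.*

*(b) Deleting the data of $o(K)$ other signals changes $m_1$ by $o(1)$ in $L^2$.*

*Proof.* (a) Let $m_i^W$ and $C_i$ be the mean and covariance of $s_i$ given $(\mathcal D,W)$. For each $i\in J$, reveal in addition the component of $s_i$ along a top eigenvector of $C_i$, rounded to precision $1/N$. This costs $O(n\ln N)$ nats. By (12) and regularity, the resulting error $e_J$ is at least $1-q-o(1)$. It is also at most
$$1-q_N-\frac1n\sum_{i\in J}\mathbb E\big(|m_i^W-m_i|^2+\|C_i\|\big)+N^{-2}.$$
So the average in this expression tends to zero.

If $s,s'$ are independent unit vectors with mean $m$ and covariance $C_i$, then $s\cdot s'$ and $s\cdot m$ have mean $|m|^2$ and variance at most $3\|C_i\|$. Expanding the square gives $|\mathbb Es^{\otimes p}-m^{\otimes p}|^2\le C\|C_i\|^{1/2}$. This proves (a).

(b) Reduce all hints to strength $r-\delta$. In (12) let $J$ be the remaining signals, $\mathcal A$ their data, and $W$ the deleted data. The information in (12) is at most $I(S,G;W)=o(NK)$. Hence the error of the reduced system with hints of strength $r$ is at most $1-q_N(\mu,r-\delta,\gamma)+o(1)$. Let $\delta\to0$ and use Pythagoras' theorem. ∎

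**Lemma 7.** *There is a function $\theta$, with $\theta(\varepsilon)\to0$ as $\varepsilon\to0$, with the following property. Let $\omega,\omega'$ be two copies of the system, coupled in any way such that*
$$\mathbb E|\mathcal D-\mathcal D'|^2\le\varepsilon Nn,\qquad \sum_{i\in J}\mathbb E|s_i-s_i'|^2\le\varepsilon n .$$
*Then $\limsup_N n^{-1}\sum_{i\in J}\mathbb E|m_i-m_i'|^2\le\theta(\varepsilon)$. The set $J$ may depend on $N$.*

*Proof.* Take $\varepsilon<1$ and $\delta=\varepsilon^{1/3}$. Let $W$ be $\mathcal D'$ with independent Gaussian noise of variance $\delta$ added to each entry. Put
$$q^+=q_N(\mu,r+\delta,\gamma),\qquad q^-=q_N\big(\mu,\tfrac r{1+\delta},\gamma+\delta\big),\qquad m_i^-=\mathbb E[s_i'|W].$$
Then $\mathbb E|m_i'-m_i^-|^2=q_N-q^-$. By (11) and (12), $e_J(\mathcal D,W)\ge1-q^+-\delta$.

Both $m_i$ and $m_i^-$ are functions of $(\mathcal D,W)$. As estimators of $s_i$, both have average error at most $1-q^-+3\sqrt\varepsilon$. By Pythagoras' theorem, each is within average squared distance $q^+-q^-+\delta+3\sqrt\varepsilon$ of $\mathbb E[s_i|\mathcal D,W]$. Regularity completes the proof. ∎

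For $0<t\le1$ let $T_t$ be the Ornstein–Uhlenbeck semigroup acting on $(g_1,\dots,g_K)$, with $G$ fixed. We write $o_t(1)$ for a quantity whose upper limit in $N$ tends to zero as $t\to0$. The Ornstein–Uhlenbeck coupling satisfies the hypotheses of Lemma 7 with $n=K$ and $\varepsilon=Ct$. Together with Lemma 6(a), this gives
$$\mathbb E|m_j-T_tm_j|^2+\mathbb E|u_j-T_tu_j|^2=o_t(1).\tag{13}$$

Let $\mathbb E_i$ denote the average over $g_i$, let $v_j$ be $m_j$ or $u_j$, and put $a=1+e^t\in(2,4)$. The Hermite expansion gives $\sum_i\mathbb E|(1-\mathbb E_i)T_{t/2}v_j|^2\le1/t$, and the terms with $i\ne j$ are equal. By Nelson's hypercontractivity theorem, $T_{t/2}$ is a contraction from $L^2$ to $L^a$. Therefore
$$\big(\mathbb E|(1-\mathbb E_i)T_tv_j|^a\big)^{1/a}\le C_tK^{-1/2},\qquad i\ne j.\tag{14}$$

### 2.3 Isotropy of the posterior mean

**Lemma 8.** *Uniformly over $D\times D$ matrices $B=B(G,g_2,\dots,g_K)$ with $\|B\|\le1$,*
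$$\mathbb E\big|\psi(s_1)^TBu_1-q^p\,\mathrm{tr}B/D\big|\to0 .$$

*Proof.* Let $n=\lfloor K/\ln N\rfloor$, $J=\{1,\dots,n\}$ and $\omega_0=(G,(g_i)_{i>n})$. For $i\in J$, let $\tilde m_i$ be the posterior mean of $s_i$ after the data of $J\setminus\{i\}$ are deleted. It depends only on $(g_i,\omega_0)$, and $\mathbb E|\tilde m_i-m_i|^2\to0$ by Lemma 6(b). Put $\xi_i=\tilde m_i-qs_i$.

We shall show that
$$\alpha=\big\|\mathbb E[\xi_1\xi_1^T|\omega_0]\big\|^{1/2}+\sup_{|A|\le1}\mathbb E\big[|\xi_1^TAx_1|\,\big|\,\omega_0\big]\tag{15}$$
tends to zero in mean. The idea is that an $N\times N$ matrix takes too little information to describe for it to be adapted to all the signals in $J$.

*Step 1: transport.* Let $\ell(\omega)$ be a label taking at most $\exp(CK\ln N)$ values. Talagrand's inequality [12] bounds the squared Wasserstein distance to a standard Gaussian law by twice the relative entropy. Apply it to the law of $\omega$ given $\ell$. We obtain a copy $\omega'$, independent of $\ell$, with $\mathbb E|\omega-\omega'|^2\le CK\ln N$.

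The following bounds hold outside an event of probability smaller than any power of $1/N$.

- $|x_i|\ge\sqrt N/2$ for all $i$, so that $|s_i-s_i'|\le4|x_i-x_i'|/\sqrt N$.
- $\|X\|\le\ln N$. This follows from (6) and the matrix Chernoff bound [18], which gives $\mathbb P(\|X\|^2\ge y)\le D\,(eK/(Dy))^y$ for $y\ge eK/D$.
- The map $s\mapsto G'^T\psi(s)$ is $C\sqrt N$-Lipschitz. This is the usual net bound for the injective norm of a Gaussian tensor of order $p+1$.

Since $Y-Y'=X(G-G')+(X-X')G'+\sqrt\gamma(b-b')$, we obtain
$$\mathbb E|\mathcal D-\mathcal D'|^2\le CK\ln^3N=o(Nn),\qquad \sum_i\mathbb E|s_i-s_i'|^2=o(n).$$
Put $\xi_i'=m_i'-qs_i'$. Lemma 7 and the transport bound give
$$\frac1n\sum_{i\in J}\mathbb E|\xi_i-\xi_i'|^2\to0,\qquad \frac1n\sum_{i\in J}\mathbb E|x_i-x_i'|^2\le C\ln^2N .\tag{16}$$
By rotation invariance,
$$\mathbb E\,\xi_i'\xi_i'^T\preceq\frac4N\mathbf 1,\qquad \mathbb E\,\xi_i'x_i'^T=\frac{(q_N-q)\,\mathbb E|x_1|}N\,\mathbf 1 .\tag{17}$$
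Because $N^2\le CK$, the label may contain $n$ signs and an $N\times N$ matrix with bounded entries, rounded to precision $N^{-2}$. The rounding changes the matrix by at most $1/N$ in Euclidean norm, which is negligible below.

*Step 2: small subspaces.* Let $\Lambda(\omega_0)$ be an orthogonal projection of rank at most $\sqrt N$, and take it as the label. By exchangeability, (16) and (17), $\mathbb E|\Lambda\xi_1|^2\to0$ uniformly in $\Lambda$. The case of rank one controls the first term of (15).

*Step 3: bilinear forms.* Let $|A(\omega_0)|\le1$. Let $\Lambda$ project onto the left singular vectors of $A$ with singular values above $N^{-1/4}$. Its rank is at most $\sqrt N$, so
$$\mathbb E|\xi_1^T\Lambda Ax_1|\le(\mathbb E|\Lambda\xi_1|^2)^{1/2}\to0.$$
We may thus assume $\|A\|\le N^{-1/4}$. Take as the label $A$ and the signs $\chi_i$ of $\xi_i^TAx_i$. Then
$$\mathbb E|\xi_1^TAx_1|=\frac1n\sum_{i\in J}\mathbb E\,\chi_i\xi_i^TAx_i=\frac1n\sum_{i\in J}\mathbb E\,\chi_i\xi_i'^TAx_i'+o(1).$$
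Here we first replaced $\xi_i$, using (16) and $\mathbb E|Ax_i|^2\le1$, and then $x_i$, at a cost $O(N^{-1/4}\ln N)$. The last average tends to zero by (17), since $\omega'$ is independent of the label and $|\mathrm{tr}A|\le\sqrt N$. Thus $\mathbb E\alpha\to0$.

*Step 4: tensor powers.* Apply the lemma of Appendix B to $g_1\mapsto\tilde m_1$, conditionally on the other variables. Its parameter $\beta_t$ satisfies $\mathbb E\beta_t=o_t(1)$, by Lemma 7 with $n=1$ and only $g_1$ perturbed. Finally, $\mathbb E|u_1-\psi(\tilde m_1)|^2\to0$ by Lemma 6. Let $N\to\infty$ and then $t\to0$. ∎

### 2.4 Spectrum of the estimated covariance

We now prove Proposition 5.

**The spectrum of $UU^T$.** Fix $z>0$ and put
$$R=(z+U^TU)^{-1},\qquad \tau=\mathrm{tr}R/D,\qquad \pi_i=u_i^TRu_i,\qquad \pi_i^*=\psi(s_i)^TRu_i .$$
We claim that
$$\mathbb E\big|\pi_1^*-q^p\tau(1-\pi_1)\big|\to0 .\tag{18}$$

Let $\bar m_j=T_tm_j$ and let $\bar U$ have rows $\bar u_j=\psi(\bar m_j)$. Mark with a bar the quantities computed from $\bar U$. The maps $U\mapsto R$ and $U\mapsto RU^T$ are $C_z$-Lipschitz in Euclidean norm. By (13), Lemma 6(a) and exchangeability, passing to $\bar U$ changes $\tau$, $\pi_1$ and $\pi_1^*$ by $o_t(1)$ in $L^1$.

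Let $\bar U_1$ be $\bar U$ without its first row, and let $\tilde U$ have rows $\psi(\mathbb E_1\bar m_j)$, $j\ge2$. Denote their resolvents by $\bar R_1$ and $\tilde R$. Then $\tilde R$ does not depend on $g_1$. With $\Delta=\bar U_1-\tilde U$,
$$\|\bar R_1-\tilde R\|=\|\bar R_1(\bar U_1^T\Delta+\Delta^T\tilde U)\tilde R\|\le C_z\|\Delta\| .$$

We show that $\mathbb E\|\Delta\|\to0$ for fixed $t$. Put $d_j=\bar m_j-\mathbb E_1\bar m_j$. Before projection and normalization, $\Delta$ is a sum of $p$ matrices. Up to the order of the factors, each has rows $d_j\otimes v_j\otimes w_j$ with $|w_j|\le1$. The array $(v_j)$ is either $(\bar m_j)$ or $(\mathbb E_1\bar m_j)$. This second factor is present because $p\ge2$.

By (14), the rows with $K|d_j|^2>L$ have expected total squared norm at most $C_tL^{1-a/2}$. For the matrix of the remaining rows, the fourth power of the operator norm is at most the sum of the squared inner products of the rows. It is therefore at most
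$$L^2K^{-2}\sum_{j,l}(v_j\cdot v_l)^2 .$$
This is a convex function of the array $(v_j)$, which is obtained from $(s_j)$ by averaging operations. By Jensen's inequality its mean is at most $L^2(K^{-1}+N^{-1})$. Letting $N\to\infty$ and then $L\to\infty$ gives $\mathbb E\|\Delta\|\to0$.

The Sherman–Morrison formula gives $\bar\pi_1^*=(1-\bar\pi_1)\,\psi(s_1)^T\bar R_1\bar u_1$. Replace $\bar R_1$ by $\tilde R$ and $\bar u_1$ by $u_1$, and apply Lemma 8 to $z\tilde R$. Since $\mathrm{tr}\tilde R/D-\bar\tau\to0$ in $L^1$, letting $t\to0$ proves (18).

Condition (18) on $\mathcal D$, using $\mathbb E[\pi_1^*|\mathcal D]=\pi_1$. We find $\pi_1-q^p\tau/(1+q^p\tau)\to0$ in $L^1$. Since $\sum_i\pi_i=D(1-z\tau)$, the number $1-z\tau$ converges in probability to the unique root $Q\in[0,1)$ of
$$Q=\frac{\kappa q^p(1-Q)}{z+q^p(1-Q)} .\tag{19}$$
This is the Marchenko–Pastur equation. Hence the spectral distribution of $UU^T$ converges to the law of $q^p\lambda$, and
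$$\int\frac{\nu_\kappa(d\lambda)}{z+q^p\lambda}=\frac{1-Q/\kappa}z=\frac1{z+q^p(1-Q)} .\tag{20}$$

**The posterior fluctuations.** By the Hoffman–Wielandt inequality, it remains to show that
$$\big\|\mathbb E[\Gamma|\mathcal D]-UU^T-(1-q^p)\mathbf 1\big\|_2\to0 .\tag{21}$$
Given $G$, the rows of the system are independent. So $I(S_J;S_{J'}|\mathcal D)\le I(S_J;\mathcal D|G)\le CN|J|$ for disjoint $J,J'$. Apply the chain rule with $J=\{K\}$ and $J'=\{1,\dots,\lfloor N^{3/2}\rfloor\}$. By exchangeability there is $L\le N^{3/2}$ such that, for $\mathcal G=(\mathcal D,s_1,\dots,s_L)$,
$$I(s_i;s_j|\mathcal G)\le CN^{-1/2},\qquad L<i<j .\tag{22}$$
The revealed signals carry at most $CNL=o(NK)$ nats about the others. Lemma 6(a) therefore gives $\|U_{\mathcal G}-U\|_2\to0$ for $U_{\mathcal G}=\mathbb E[X|\mathcal G]$.

Put $\Xi=\mathbb E[\Gamma|\mathcal G]-U_{\mathcal G}U_{\mathcal G}^T$, and let $\Xi^\circ$ be its off-diagonal part. The first $L$ rows and columns of $\Xi$ vanish. Since $0\preceq\Xi\preceq\mathbb E[\Gamma|\mathcal G]$, (7) gives $\|\Xi^\circ\|_3\le C$. By exchangeability, $D\,\mathbb E\,\Xi_{ij}^2\le C$ for $i\ne j$.

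For $L<i<j$, the entry $\Xi_{ij}$ is the difference between the integrals of $\psi(s_i)\cdot\psi(s_j)$ under the joint posterior and under the product of its marginals. The averaged second moment of this function is $1/D$ under the first law. Under the second it is at most $C/K$, because
$$\sum_{i,j}\mathbb E\,\mathrm{tr}\big(\mathbb E[\psi(s_i)\psi(s_i)^T|\mathcal G]\,\mathbb E[\psi(s_j)\psi(s_j)^T|\mathcal G]\big)\le\mathbb E|X^TX|^2\le CK .$$
By (22) and the inequalities of Pinsker and Cauchy–Schwarz, $\sqrt D\,\Xi_{ij}\to0$ in $L^1$. Being bounded in $L^2$, it also tends to zero in $L^{a'}$ for every $a'<2$.

Since $\Xi=\mathbb E[X(X-U_{\mathcal G})^T|\mathcal G]$,
$$\mathbb E|\Xi^\circ|^2=\mathbb E\big\langle\Xi^\circ,X(X-T_tU)^T\big\rangle+\mathbb E\big\langle\Xi^\circ,X(T_tU-U_{\mathcal G})^T\big\rangle .$$
For $i\ne j$, the $(i,j)$ entry of $X(X-T_tU)^T$ is
$$\psi(s_i)\cdot\big(\psi(s_j)-\mathbb E_iT_tu_j\big)-\psi(s_i)\cdot(1-\mathbb E_i)T_tu_j .$$
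By (6) and (14), its $L^a$ norm is at most $C_tD^{-1/2}$. Hölder's inequality makes the first term $K^2o(1/D)=o(K)$. The second term is at most
$$K\,\|\Xi^\circ\|_3\,\|X\|_6\,\|T_tU-U_{\mathcal G}\|_2=K\,o_t(1).$$
Hence $\|\Xi^\circ\|_2\to0$.

Lemma 8 with $B=\mathbf 1$, conditioned on $\mathcal D$, gives $|u_1|^2\to q^p$ in $L^1$. So $\|\Xi-(1-q^p)\mathbf 1\|_2\to0$. Also $U_{\mathcal G}U_{\mathcal G}^T-UU^T\to0$ in $\|\cdot\|_1$, and hence in $\|\cdot\|_2$ by (5) and (7). Conditioning on $\mathcal D$ gives (21). ∎

### 2.5 Derivation of the variational problem

We now prove Theorem 1. Let $y_1,y_2,\dots$ be columns of either model, with covariance $\Sigma$ given $S$. Let $\mathcal A$ be any data independent of these columns given $S$. Put $\hat\Sigma_k=\mathbb E[\Sigma|\mathcal A,y_1,\dots,y_k]$. This is a martingale, so (8) gives $\sum_k\mathbb E|\hat\Sigma_{k+1}-\hat\Sigma_k|^2\le CK$. Applying the lemma of Appendix A conditionally, one column at a time, we obtain
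$$h(y_1,\dots,y_M|\mathcal A)=\frac12\sum_{k=0}^{M-1}\mathbb E\ln\det(2\pi e\hat\Sigma_k)+O(K\sqrt M).\tag{23}$$

Define
$$H(q)=-\frac12\int\ln\Big(1+q^p\,\frac{\lambda-1}{1+\gamma}\Big)\nu_\kappa(d\lambda).$$
As a function of $q^p$ this is strictly convex, with zero derivative at zero. So $H$ is smooth, convex and strictly increasing on $[0,1]$. Moreover,
$$\int\ln(z+q^p\lambda)\,\nu_\kappa(d\lambda)=\min_Q\Big[\ln\big(z+q^p(1-Q)\big)+\frac2\kappa\varphi(Q)\Big].$$
Indeed, the minimizer solves (19), the $z$-derivatives of the two sides agree by (20), and their difference vanishes as $z\to\infty$. Taking $z=1+\gamma-q^p$ gives
$$\max_Q\mathcal P(q,Q)=\mu H(q)-\varphi(q).\tag{24}$$

Consider the free energy
$$f_N(\mu,r)=\frac r2+\frac1{NK}\Big[\frac{MK}2\ln\big(2\pi e(1+\gamma)\big)-h(Y|\eta)-I(S;\eta)\Big].$$
Since $I(S;\mathcal D)=I(S;\eta)+h(Y|\eta)-h(Y|S)$, the I-MMSE formula gives $\partial_rf_N=q_N/2$. In particular $f_N$ is convex in $r$. Comparing $\sqrt Ns_i$ with $x_i$ in (10) gives $f_N(0,r)\to\frac12[r-\ln(1+r)]$. Each additional column increases $Nf_N$ by an amount between $0$ and $\frac12\ln(1+1/\gamma)$.

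Pass to a subsequence along which almost every point is regular. Fix $\gamma$ such that almost every $(\mu,r)$ is regular. By (23), Proposition 5 and dominated convergence, $f_N$ converges to a Lipschitz function $f$, convex in $r$, with
$$\partial_\mu f=H(2\partial_rf)\ \text{ almost everywhere},\qquad f(0,r)=\tfrac12[r-\ln(1+r)].$$
By the envelope theorem, the function
$$F(\mu,r)=\max_{0\le q<1}\big[\mu H(q)+rq/2-\varphi(q)\big]\tag{25}$$
has the same properties.

The two functions coincide. Indeed, $w=|f-F|$ satisfies $\partial_\mu w=\beta\,\partial_rw$ almost everywhere, where
$$\beta=2\int_0^1H'\big(2v\,\partial_rf+2(1-v)\,\partial_rF\big)\,dv$$
is bounded, nonnegative and nondecreasing in $r$. Integration by parts gives
$$\frac d{d\mu}\int_0^\infty e^{-r}w\,dr\le\int_0^\infty e^{-r}\beta w\,dr,$$
so $w=0$ by Gronwall's inequality.

The Fisher information bound makes $f_N$ locally Lipschitz in $\gamma$, uniformly in $N$. Hence $f_N\to F$ for all $\gamma>0$ and $r\ge0$, along the full sequence, and for any $M$ with $M/N\to\mu$. By (9) and (10), the same limit holds with $Z$ in place of $Y$.

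Finally, $I(S,V;Z)=h(Z)-\frac12MK\ln(2\pi e\sigma^2)$ and $1+\gamma=\sigma^2+\Phi(1)$. Setting $r=0$ and using (24) proves Theorem 1. ∎

### 2.6 Quality of the reconstruction

We now prove Theorem 2. The function $F(\mu,0)$ is convex in $\mu$ and $H$ is strictly increasing. So the maximizing $q$ is unique for all but countably many $\mu$. Where it is unique, the maximizers in (25) at nearby values of $(\mu,r,\gamma)$ are close to $q_*$.

*Part (a).* By convexity in $r$, the error for the data $(Z,\eta)$ tends to $1-2\partial_rF$ for almost every $r>0$. This tends to $1-q_*$ as $r\downarrow0$. The lower bound follows from (12) with $\mathcal A=Z$ and $n=K$. A diagonal choice of $r_N\to0$ attains it, and is admissible because $I(S;\eta|Z)\le r_NNK/2$.

*Part (b).* Put $\mathcal K(\mathcal A)=\|\mathbb E[\Gamma|\mathcal A]-\mathbf 1\|_2^2$. This increases with the data. Since $\mathcal K(Z)=\frac{K-1}D\,\mathbb E(\mathbb E[\Theta|Z])^2$, we must show that $\mathcal K(Z)\to\kappa q_*^{2p}$.

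A point with $r>0$ at which (25) has a unique maximizer $q$ is regular along the full sequence, by convexity in $r$ and monotonicity of $q_N$. For given $\mu,\gamma$ this covers all but countably many $r$. At such a point, Proposition 5 and (7) give
$$\mathcal K(Y,\eta)\to\kappa q^{2p}.\tag{26}$$

We remove the hints by the following comparison. Let $\mathcal A$ and $\mathcal A'$ be the first $M_1$ and $M_2$ columns of either model, with $M_2-M_1$ of order $N$. If $I(S;W|\mathcal A)=o(NK)$, then
$$\mathcal K(\mathcal A,W)\le\mathcal K(\mathcal A')+o(1).\tag{27}$$

To prove this, generate the extra columns independently of $(\mathcal A,W)$ given $S$. Conditioning on $W$ then lowers their entropy by $o(NK)$. Apply (23) with and without $W$. For some set of columns $\mathcal A''$ between $\mathcal A$ and $\mathcal A'$, the matrices $A=\mathbb E[\Sigma|\mathcal A'']$ and $B=\mathbb E[\Sigma|\mathcal A'',W]$ satisfy $\mathbb E\ln\det A-\mathbb E\ln\det B=o(K)$.

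Let $T=A^{-1/2}BA^{-1/2}$, so that $\mathbb E\,\mathrm{tr}T=K$. The inequality $(\sqrt x-1)^2\le x-1-\ln x$ gives $\|T^{1/2}-\mathbf 1\|_2\to0$. Now
$$B-A=A^{1/2}(T^{1/2}-\mathbf 1)\big(T^{1/2}A^{1/2}+A^{1/2}\big),$$
and both outer factors are bounded in $\|\cdot\|_4$ by (8). Hence $\|B-A\|_1\to0$. By (8), the two conditional means of $\Gamma$ are also close in $\|\cdot\|_1$, and by (5) and (7) they are close in $\|\cdot\|_2$. This proves (27).

For small $\delta>0$, let $Y^\pm$ be the harmonic model with $\lfloor(\mu\pm\delta)N\rfloor$ columns and noise variance $\gamma\mp\delta$. By (9) and (11), we can couple the models so that $Z$ carries $o(NK)$ nats about $S$ given the first $M$ columns of $Y^+$. Likewise, $Y^-$ together with hints of strength $r_N\to0$ carries $o(NK)$ nats given the corresponding columns of $Z$. Thus (27) gives
$$\mathcal K(Y^-,\eta^{r_N})-o(1)\le\mathcal K(Z)\le\mathcal K(Y^+,\eta^{r_N})+o(1).$$
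Let $r_N\to0$ slowly and use (26). Then let $\delta\to0$. Both bounds tend to $\kappa q_*^{2p}$. ∎

## 3 Analysis of the variational problem

### 3.1 Position and order of the transition

We prove Corollary 3. We have $\mathcal P(0,0)=0$. By (3), for $\kappa<\kappa_c$ the function $\mathcal P$ is negative everywhere else, while for $\kappa>\kappa_c$ its maximum is positive. Since $\varphi(q)\ge q^2/4$,
$$\mathcal P(q,Q)\le\frac{\mu q^pQ}{2\gamma}-\frac{q^2}4-\frac{\mu Q^2}{4\kappa}\le\frac{q^2}4\Big(\frac{\mu\kappa}{\gamma^2}\,q^{2p-2}-1\Big).$$
This gives both $\kappa_c\ge\gamma^2/\mu$ and the lower bound on the maximizers.

For (4), let $W$ consist of the optimal $O$, rounded to precision $N^{-2}$, and the $K$ optimal signs. Its entropy is $O(N^2\ln N+K)=o(NK)$. By Theorem 2(a), $K^{-1}\sum_i\mathbb E|\mathbb E[s_i|Z,W]|^2\to0$. The Cauchy–Schwarz inequality gives (4). ∎

### 3.2 Homogeneous encryptions

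We prove Corollary 4. For $p=2$ put $\rho=1/(1+2\hat\gamma)$. Then
$$\mathcal P_0(q,Q)=\sum_{k\ge1}\frac{2\mu(\rho Q)^k-1}{4k}\,q^{2k}-\sum_{k\ge1}\frac{q^{2k+1}}{4k+2}.$$
If $2\mu\rho\le1$, no term is positive. If $2\mu\rho>1$, the sum is positive for $Q$ near $1$ and small $q>0$. So $\kappa_c<\infty$ exactly when $\hat\gamma<\mu-\frac12$.

Near this threshold put $\delta=2\mu\rho-1\sim\epsilon/\mu$ and $v=(1+\delta)Q-1$. For small $\delta$ all terms beyond the first are negative. Hence $\mathcal P_0>0$ requires $0<v<\delta$, and then
$$\mathcal P_0\le\frac{vq^2}4-\frac{q^3}6\le\frac{v^3}{12},\qquad 1-Q=\frac{\delta-v}{1+\delta}\le\delta .$$
Thus $\kappa_c\ge6\mu\delta^{-3}[\ln(1/\delta)-1]$. The choice $q=v=\delta\,[1-1/\ln(1/\delta)]$ gives a matching upper bound. This proves (a).

In (b) we have $\gamma\to0$. If $\kappa(\mu-1)>\mu$, then
$$\mathcal P(1-\gamma,1-\gamma)\ge\tfrac12(\mu-1-\mu/\kappa)\ln(1/\gamma)-C\to\infty,$$
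whereas $\mathcal P$ stays bounded above when $q$ is bounded away from $1$.

If $\kappa(\mu-1)<\mu$, choose $v\in[0,1]$ with $\mu v<1$ and $1-v\le1/\kappa$. Since $1-q^pQ/(1+\gamma)\ge(1-q)^v(1-Q)^{1-v}$, we have
$$\mathcal P\le C+\tfrac12(1-\mu v)\ln(1-q)$$
uniformly in $\gamma$. The maximum of $\mathcal P$ is nonnegative, so the maximizers stay away from $q=1$. ∎

## Appendix A: Entropy of a Gaussian vector with a random covariance

The following bound is a variant of the inequality of [9], with $\mathbb E[\Sigma|y]$ as the Stein kernel.

**Lemma.** *Let $\Sigma\succeq\gamma\mathbf 1$, $\gamma>0$, be a bounded random $K\times K$ matrix, and let $y\sim\mathcal N(0,\Sigma)$ given $\Sigma$. Put $\mathcal S^2=\mathbb E|\mathbb E[\Sigma|y]-\mathbb E\Sigma|^2$. Then*
$$0\le\tfrac12\ln\det(2\pi e\,\mathbb E\Sigma)-h(y)\le\frac{\sqrt K\,\mathcal S}{2\gamma}.$$

*Proof.* The lower bound is the maximum entropy property of Gaussian laws. Let $y_t=y+\sqrt t\,b$ have density $p_t$, and put $\rho=-\nabla\ln p_t$ and $A_t=\mathbb E\Sigma+t\mathbf 1$. The Fisher information $\mathcal J(t)=\mathbb E\,\mathrm{tr}\nabla\rho(y_t)$ satisfies the classical heat flow relations
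$$\partial_th(y_t)=\tfrac12\mathcal J(t),\qquad \mathcal J'(t)=-\mathbb E|\nabla\rho(y_t)|^2,\qquad \mathcal J(0)\le K/\gamma .$$
Compute $\mathbb E[\rho(y_t)^TA_t^{-1}y_t]$ by parts in two ways, first under $p_t$ and then conditionally on $\Sigma$. This gives
$$\mathrm{tr}A_t^{-1}=\mathbb E\,\mathrm{tr}\big[A_t^{-1}(\Sigma+t\mathbf 1)\nabla\rho(y_t)\big].$$
Since $b$ is independent of $(\Sigma,y)$, we may replace $\Sigma$ by $\mathbb E[\Sigma|y]$. Therefore
$$\mathcal J(t)-\mathrm{tr}A_t^{-1}\le\frac{\mathcal S}{\gamma+t}\sqrt{-\mathcal J'(t)} .$$
The entropy deficit of $y_t$ vanishes as $t\to\infty$. So the deficit of $y$ equals $\frac12\int_0^\infty(\mathcal J-\mathrm{tr}A_t^{-1})\,dt$, and the Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: From linear isotropy to isotropy of tensor powers

Let $g$ be a standard Gaussian vector of any dimension at least $N$. Let $x$ be its first $N$ coordinates, and $s=x/|x|$. Let $g'$ be an independent copy of $g$. For $0<t\le1$ put $c=e^{-t}$, $c'=\sqrt{1-c^2}$ and $g_t=cg+c'g'$.

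**Lemma.** *Let $m(g)$ take values in the unit ball of $\mathbb R^N$, let $q\in[0,1]$, and put $\xi=m-qs$. Define*
$$\alpha=\|\mathbb E\xi\xi^T\|^{1/2}+\sup_{|A|\le1}\mathbb E|\xi^TAx|,\qquad \beta_t^2=\mathbb E|m(g)-m(g_t)|^2 .$$
*For every deterministic $B$ with $\|B\|\le1$,*
$$\mathbb E\big|\psi(s)^TB\psi(m)-q^p\,\mathrm{tr}B/D\big|^2\le C(\beta_t+\sqrt t)+C_t(\alpha+N^{-1/2})^{1/2}.$$
*The constant $C$ depends only on $p$, and $C_t$ only on $p$ and $t$.*

*Proof.* By (6) and the Poincaré inequality on the sphere, $\psi(s)^TB\psi(s)$ has mean $\mathrm{tr}B/D$ and variance $O(1/N)$. It is therefore enough to bound $\mathbb E\chi^2$ for
$$\chi=\psi(s)^TB\big(\psi(m)-\psi(qs)\big).$$
Expand the difference of tensor powers in one of the two factors $\chi$. Up to a bounded normalization, $\mathbb E\chi^2$ is a sum of $p$ terms
$$\mathbb E\big[\chi\,\psi(s)^TB\,\Pi(\xi\otimes v_2\otimes\dots\otimes v_p)\big],\qquad v_j\in\{m,qs\}.$$

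Write $\bar F(g)=\mathbb E[F(g_t)|g]$. Replacing $\chi,\xi,v_j$ by $\bar\chi,\bar\xi,\bar v_j$ costs $C(\beta_t+\sqrt t)$, because they are bounded Lipschitz functions of $(s,m)$. By Gaussian integration by parts and Bessel's inequality, the derivatives of the smoothed functions up to order $p$ have Euclidean norms at most $C_t$ everywhere.

Let $\mathrm{He}_p(x)$ be the Hermite tensor of order $p$. Since $\Pi\,\mathrm{He}_p(x)=\Pi x^{\otimes p}$, the vectors $\psi(s)$ and $N^{-p/2}\Pi\,\mathrm{He}_p(x)$ differ by $O(N^{-1/2})$ in $L^2$. Make this replacement and integrate by parts $p$ times. As $|B|\le N^{p/2}$, it remains to bound
$$\big|\mathbb E\,\nabla_x^p(\bar\chi\,\bar\xi\otimes\bar v_2\otimes\dots\otimes\bar v_p)\big|.\tag{28}$$

For a random vector $v$ and a random tensor $F$, Bessel's inequality gives
$$|\mathbb E\,v\otimes F|\le\|\mathbb Evv^T\|^{1/2}(\mathbb E|F|^2)^{1/2}.\tag{29}$$
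By Jensen's inequality, each of the $p$ vector factors in (28) has $\|\mathbb Evv^T\|^{1/2}\le\alpha+N^{-1/2}$. So every term of the Leibniz expansion that leaves a vector factor undifferentiated is at most $C_t(\alpha+N^{-1/2})$.

In the remaining terms each vector factor is differentiated exactly once. Up to a permutation of indices, they have the form $\mathbb E[\nabla_x\bar\xi\otimes F]$ with $|F|\le C_t$. Writing the squared norm with an independent copy of $g$ gives
$$\big|\mathbb E[\nabla_x\bar\xi\otimes F]\big|^2\le C_t\sup_{|\varrho|\le1}\big|\mathbb E[\varrho\,\nabla_x\bar\xi]\big|,$$
where $\varrho$ ranges over scalar functions of $g$.

Now $\nabla_x\bar\xi=(c/c')\,\mathbb E[\xi(g_t)x'^T|g]$. Also $x'=c'x_t+cx''$, where $x''=cx'-c'x$ is standard Gaussian and independent of $g_t$. Hence
$$\mathbb E[\varrho\,\nabla_x\bar\xi]=c\,\mathbb E\big[\varrho\,\xi(g_t)x_t^T\big]+\frac{c^2}{c'}\,\mathbb E\big[\xi(g_t)\,\mathbb E[\varrho x''|g_t]^T\big].$$
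The first expectation has norm at most $\alpha$, by the definition of $\alpha$. So does the second, by (29) and $|\mathbb E[\varrho x''|g_t]|\le1$. Since $\alpha\le4$, these bounds prove the lemma. ∎
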